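# Global convergence and almost-sure specialization in multi-learner participation dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online services train on the users they attract, and users drift toward the services that predict well for them. Dean, Curmei, Ratliff, Morgenstern and Fazel showed that segmented markets with strict preferences are locally stable under this feedback. Their analysis does not determine whether a market that starts elsewhere ever specializes. We answer this question for their canonical dynamics, in which users follow multiplicative weights, assuming only that risks are smooth and strongly convex. For all user learning rates, every interior trajectory converges exponentially fast. From almost every initial state, the limit is a local minimum of the total risk, each subpopulation uses a single model, and every learner keeps a positive market share. We also give necessary and sufficient conditions for stability, covering the tied and balanced cases left open in earlier work. Finally, for fully retraining learners and random initial participation, the expected cumulative mixing over $T$ rounds is $O(\log T)$ with explicit constants. This bound holds even when the risks drift arbitrarily or differ between learners.

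## 1 Introduction

A service that learns from its users also influences who those users will be. A recommender that serves one audience well draws more of that audience's time, collects more of its data, and improves further on its tastes. When several services compete, these loops are coupled, since the attention that one gains is lost by another.

Take three translation services that launch with similar models and overlapping customers. One happens to be slightly better on legal text and another on casual conversation, so requests begin to sort themselves. Will the sorting finish, or can the market stall or oscillate? How long will it take? And what becomes of the third service, which is nobody's favorite and is losing customers of every kind?

Dean et al. (2024) introduced a model for such markets and showed that the total risk never increases. Their main results are local. A segmented equilibrium in which each subpopulation strictly prefers its own learner is asymptotically stable, and a non-segmented equilibrium can be stable only if it is "balanced". Convergence from a general initial state appears in their simulations, and rates are left as an open direction.

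We give a global theory for the participation rule used in those simulations. After fixing the model in Section 3, we present three contributions in Section 4.

The first is that every interior trajectory converges at an exponential rate (Theorem 4.1). This holds when equilibria are degenerate or form continua, and however aggressively users react.

The second, our main result, is that almost every trajectory ends in a *specialized* equilibrium in which all learners survive (Theorem 4.3). These are exactly the stable equilibria (Theorem 4.4). In our example, the third service keeps a positive share: as its audience shrinks, that audience becomes more homogeneous, until the service is as good for it as any competitor.

The third is a finite-time bound on specialization that depends on no gap or separation between subpopulations (Theorem 4.5).

Our update rules form a subclass of those allowed by Dean et al. The examples in Section 5 show that some restriction is necessary, and Section 6 discusses what remains open.

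## 2 Related Work

**User Choice Among Learners.** Hashimoto et al. (2018) study retention with one learner, and Ginart et al. (2021) study competing predictors. We take the model and the total risk potential from Dean et al. (2024). The closest global results are due to Su and Dean (2024) and Narang et al. (2026). They prove that streaming gradient descent converges almost surely to the *set of stationary points* of a potential. Their users are memoryless and drawn from a density, so neither model contains the other. In the stateful model, we obtain convergence to a single point, a rate, local optimality, and survival of all learners.

**Multiplicative Weights.** With constant rates, exponential weights can be chaotic even in congestion games (Palaiopanos et al., 2017). See also Anagnostides et al. (2026) on non-convergence of regularized learning in constrained optimization. Exponential convergence is known near strict equilibria (Cohen et al., 2016) and in classes of $2\times2$ games (Wang et al., 2025). Chen et al. (2026) prove iterate convergence of Bregman methods to stationary points of subanalytic objectives. With full retraining, our dynamics are entropic mirror descent on the partially minimized total risk. That function need not be subanalytic, and it is generally not differentiable where a learner has no users.

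**Instability and Volume.** The use of unstable eigenvalues to exclude limits for almost every initialization goes back at least to Kleinberg et al. (2009), Lee et al. (2019) and Panageas et al. (2019). We follow this strategy. The new difficulty is that our update is singular at states with an empty learner, which are among the limits we must exclude. Theorem 4.5 builds on an idea of Cheung and Piliouras (2019, 2020), who compare volume expansion in logit space with the polynomial volume of the reachable set. They use it in zero-sum games with small steps. We show that retraining expands volume at every step size, and we turn the comparison into a bound in expectation.

**Clustering.** Minimizing the total risk generalizes $k$-means (Selim and Ismail, 1984; Ding et al., 2024). The role of ties in local optimality is known there (Cuong et al., 2020; Li et al., 2025). The description of local minima in Theorem 4.4 is an analogue of those results, and our contribution in that theorem is the equivalence with dynamic stability.

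## 3 Framework and Setting

There are $n$ subpopulations with sizes $\beta_i>0$ summing to one, and $m\ge2$ learners with parameters $\Theta=(\theta_1,\dots,\theta_m)$, $\theta_j\in\mathbb R^d$. Subpopulation $i$ gives a fraction $\alpha_{ij}$ of its participation to learner $j$, so each row $\alpha_i$ lies in the simplex $\Delta_m$. An allocation is *interior* if all its entries are positive, and *segmented* if they all lie in $\{0,1\}$.

Each risk $R_i:\mathbb R^d\to\mathbb R$ is $C^2$, with
$$\mu I\preceq\nabla^2R_i\preceq LI,\qquad \mu>0,$$
and has minimizer $\phi_i$. The *total risk* is
$$\Phi(\alpha,\Theta)=\sum_{i,j}\beta_i\alpha_{ij}R_i(\theta_j).$$

Learner $j$ has market share $M_j=\sum_i\beta_i\alpha_{ij}$ and is *active* if $M_j>0$. Its *audience* is then the vector $w_j\in\Delta_n$ with entries $w_{ij}=\beta_i\alpha_{ij}/M_j$. For $w\in\Delta_n$, write $f_w=\sum_iw_iR_i$ and $\hat\theta(w)=\arg\min f_w$. The set of best learners for $i$ is $J_i(\Theta)=\arg\min_jR_i(\theta_j)$.

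### 3.1 Decision dynamics

In each round, subpopulations move first. They use multiplicative weights with arbitrary rates $\gamma_i>0$:
$$\alpha_{ij}^{t+1}=\alpha_{ij}^t\,e^{-\gamma_i(R_i(\theta_j^t)-c_i^t)}.\tag{1}$$
Here $c^t=c(\alpha^t,\Theta^t)$ is the normalizer, defined by $e^{-\gamma_ic_i(\alpha,\Theta)}=\sum_k\alpha_{ik}e^{-\gamma_iR_i(\theta_k)}$. The update preserves supports. Learners then train on their new audiences.

**Definition 3.1.** Learners are *uniformly risk minimizing* if there is $q\in[0,1)$ such that for all $j$ and $t$, with $f=f_{w_j^{t+1}}$ and $\hat\theta=\hat\theta(w_j^{t+1})$,
$$f(\theta_j^{t+1})-f(\hat\theta)\le q\,\big(f(\theta_j^t)-f(\hat\theta)\big),\qquad\|\theta_j^{t+1}-\hat\theta\|\le q\,\|\theta_j^t-\hat\theta\|.\tag{2}$$

Different learners may use different rules and change them over time.

**Example 3.2 (Standard learners).** Full retraining satisfies (2) with $q=0$. A gradient step of size $\eta\in(0,2/L)$ satisfies the two inequalities with factors $1-\mu\eta(2-L\eta)$ and $\max\{|1-\eta\mu|,|1-\eta L|\}$. We call learner $j$ *standard* if it either always retrains fully, or always takes $k_j\ge1$ gradient steps of a fixed size $\eta_j\in(0,1/L)$.

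### 3.2 Equilibria and stability

A state $(\alpha,\Theta)$ is *stationary* if

- **(S1)** for each $i$, the risk $R_i(\theta_j)$ is constant over $j\in\operatorname{supp}\alpha_i$;
- **(S2)** for each $j$, $\sum_i\beta_i\alpha_{ij}\nabla R_i(\theta_j)=0$.

The dynamics are defined whenever all learners are active. Their fixed points, or *equilibria*, are the stationary states in which all learners are active. Stationary states with inactive learners can still arise as limits.

An equilibrium is *stable* if trajectories that start sufficiently close to it remain in any prescribed neighborhood. It is *asymptotically stable* if, in addition, all sufficiently close trajectories converge to it.

## 4 Main Results

The table compares our conclusions with those of Dean et al. (2024) for the dynamics of Section 3. Complete proofs are in Appendix B.

| Question | Dean et al. | This paper |
|---|---|---|
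| Convergence | Near isolated local minima | From every interior state |
| Rate | Open | Exponential |
| Typical limit | Simulations | Specialized, with all learners active |
| Tied or balanced equilibria | Not classified | Classified exactly |
| Changing or sampled risks | Simulations | $O(\log T)$ cumulative mixing under full retraining |

### 4.1 Global Convergence

**Theorem 4.1.** *Let learners be uniformly risk minimizing, let $\alpha^0$ be interior, and let $\Theta^0$ be arbitrary. Then the trajectory converges to a stationary state $(\alpha^*,\Theta^*)$. Put*
$$g_{ij}=\gamma_i\big(R_i(\theta_j^*)-\min_kR_i(\theta_k^*)\big).$$
*There are $a_{ij}>0$ and $\rho\in(0,1)$ such that*
$$\|\Theta^t-\Theta^*\|=O(\rho^t),\qquad\alpha_{ij}^t=a_{ij}\,e^{-g_{ij}t}\,\big(1+O(\rho^t)\big).\tag{3}$$
*In particular, $\operatorname{supp}\alpha_i^*=J_i(\Theta^*)$ for every $i$. As the initial state varies, $\Theta^*$ takes finitely many values, and one $\rho$ works for all trajectories.*

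*Proof Sketch.* The normalizers $c^t$ have vanishing increments and finitely many accumulation points, so they converge. Each learner then asymptotically follows a descent dynamic on its own audience, even if its share tends to zero. This gives convergence of $\Theta^t$, and hence exponential decay of participation in suboptimal learners. A slower-than-exponential displacement of the learners' optima would now let retraining push the total risk below its own limit. ∎

Thus a learner is used by $i$ in the limit if and only if it is among the best for $i$. Convergence at a merely polynomial rate, which is common at degenerate critical points, never occurs.

### 4.2 Specialized Equilibria

**Definition 4.2.** An equilibrium $(\alpha,\Theta)$ is *specialized* if for every $i$ we have $\operatorname{supp}\alpha_i\subseteq J_i(\Theta)$ and
$$|J_i(\Theta)|=1\quad\text{or}\quad\theta_j=\phi_i\ \text{ for all }j\in J_i(\Theta).$$

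At such an equilibrium every subpopulation uses a single model. It can be divided only among learners that all deploy its own optimal model. If the $\theta_j$ are distinct, specialized means segmented with strict preferences.

**Theorem 4.3 (Almost-sure specialization).** *Let all learners be standard. For Lebesgue-almost every $(\alpha^0,\Theta^0)$, the trajectory converges exponentially fast to a specialized equilibrium. In particular, $\lim_tM_j^t>0$ for every learner $j$.*

Only the initial state is generic here. The theorem holds for every choice of risks, sizes and rates.

*Proof Sketch.* Define the *mixing* of a state by
$$\mathsf{Mix}=\sum_{i,j}w_{ij}(1-\alpha_{ij})\,\|\nabla R_i(\theta_j)\|^2.\tag{4}$$
By (3), the logits converge once a linear drift is subtracted. In these moving coordinates the update has a $C^1$ limit, even if some learners vanish. Its Jacobian has an eigenvalue greater than one whenever the limiting mixing is positive, so almost every trajectory has zero limiting mixing. A vanishing learner would then be exactly optimal for some subpopulation. By Theorem 4.1, that subpopulation would keep using it. ∎

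**Theorem 4.4.** *Let learners be uniformly risk minimizing. For an equilibrium $(\alpha^*,\Theta^*)$, the following are equivalent:*

1. *it is stable;*
2. *it is a local minimizer of $\Phi$;*
3. *it is specialized.*

*It is asymptotically stable if and only if it is specialized and $|J_i(\Theta^*)|=1$ for all $i$.*

*Proof Sketch.* There are finitely many stationary values of $\Phi$, so Theorem 4.1 gives (1)⇒(2). Moving mass between tied learners gives (2)⇒(3). Near a specialized equilibrium, only participation in suboptimal learners displaces the learners' optima. That participation decays geometrically, so the total movement is small. ∎

For these dynamics, this completes the classification in Theorems 4.3, 4.6 and 4.8 of Dean et al. (2024).

### 4.3 Speed of Specialization

The constants in (3) depend on the trajectory. We now bound the mixing (4) uniformly. It is a strong measure of specialization, because it weights all learners equally however small their shares. It also controls the spread of the models that each subpopulation uses:
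$$\mathsf{Mix}\ \ge\ \frac{\mu^2}{2}\sum_i\beta_i\sum_{j<k}\alpha_{ij}\alpha_{ik}\|\theta_j-\theta_k\|^2.$$
This follows from $w_{ij}\ge\beta_i\alpha_{ij}$, $\|\nabla R_i(\theta)\|\ge\mu\|\theta-\phi_i\|$, and $\|\theta_j-\phi_i\|^2+\|\theta_k-\phi_i\|^2\ge\frac12\|\theta_j-\theta_k\|^2$.

The bound holds in a wider model, in which the risk $R_{ij}^t$ may depend on the learner and on the round. Learners retrain fully:
$$\theta_j^t=\arg\min_\theta\sum_iw_{ij}^tR_{ij}^t(\theta),\qquad\alpha_{ij}^{t+1}\propto\alpha_{ij}^t\,e^{-\gamma_iR_{ij}^t(\theta_j^t)}.$$
Let $\mathsf{Mix}^t$ be (4) at time $t$, with $R_{ij}^t$ in place of $R_i$.

**Theorem 4.5.** *Let each $R_{ij}^t$ be nonnegative, $C^2$ and strongly convex, with Hessian at most $LI$. Suppose that $R_{ij}^t(\theta)\le B$ whenever $\theta$ minimizes a convex combination of $R_{1j}^t,\dots,R_{nj}^t$, where $B>0$. Draw the rows of $\alpha^0$ uniformly from $\Delta_m$, independently of each other and of the risk sequence. Then for every $T\ge1$,*
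$$\mathbb E\sum_{t=0}^{T-1}\mathsf{Mix}^t\ \le\ 2LB\,n(m-1)\,\frac{\log(3+2\gamma_{\max}BT)}{\log(1+2\gamma_{\min}B)}.$$

*Proof Sketch.* Each round is a diffeomorphism of logit space whose log-determinant is at least a constant times $\mathsf{Mix}^t$. Logits move at bounded speed, so their entropy grows at most logarithmically. ∎

The bound involves neither $\mu$ nor the parameter dimension. It covers exogenous drift, learners with different features, and prices added to the risks. It also covers empirical risks from fresh samples, provided they satisfy the hypotheses and users score a learner by the same empirical risk on which it trains. In these settings the total risk need not decrease and equilibria need not exist.

Random initialization is necessary. If the risks are common to all learners, the allocation $\alpha_{ij}=1/m$ never moves.

### 4.4 Social Welfare

**Corollary 4.6.** *Let all learners be standard, and suppose the $\phi_i$ are not all equal. From almost every initial state, the limit is a local minimizer of the total risk, and its value is strictly below the best single-learner risk $\min f_\beta$.*

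*Proof.* By Theorems 4.3 and 4.4, the limit is specialized and a local minimizer. Let $\bar\theta=\hat\theta(\beta)$. At the limit,
$$\Phi=\sum_jM_jf_{w_j}(\theta_j)\le\sum_jM_jf_{w_j}(\bar\theta)=f_\beta(\bar\theta).$$
All $M_j$ are positive, so equality forces $\theta_j=\bar\theta$ for every $j$. Then every learner belongs to every $J_i$, and Definition 4.2 gives $\phi_i=\bar\theta$ for all $i$. ∎

## 5 Examples

In all examples, $R_i(\theta)=(\theta-\phi_i)^2$, sizes are equal, and $\gamma_i=\gamma$.

**A tie.** Let $\phi=(0,2,3)$ and $\Theta=(1,3)$, with partition $\{1,2\},\{3\}$. Subpopulation 2 is indifferent, so the criterion of Dean et al. for segmented equilibria is silent. This equilibrium is unstable by Theorem 4.4. By Theorem 4.1, no interior trajectory converges to it.

**Duplicate learners.** Let $\phi=(0,10,11)$ and $\Theta=(0,0,10.5)$. Split subpopulation 1 evenly between learners 1 and 2, and assign the others to learner 3. This equilibrium is specialized and hence stable, so an open set of initial states has non-segmented limits. Thus "specialized" cannot be replaced by "segmented" in Theorem 4.3. The construction survives small perturbations of the risks, because both duplicates follow $\phi_1$. Balanced equilibria therefore need not be fragile, contrary to a remark after Theorem 4.8 of Dean et al.

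**Exceptional extinction.** Let $\phi=(-1,1)$, $\Theta^0=(-1,0,1)$ and $\alpha^0_{ij}=1/3$, with full retraining. By symmetry, $\theta_2^t=0$ and $\theta_3^t=-\theta_1^t$. Put $u_t=\log(\alpha_{11}^t/\alpha_{13}^t)$. Then $u_1=4\gamma$, and for $t\ge1$,
$$\theta_1^t=-\tanh(u_t/2),\qquad u_{t+1}=u_t+4\gamma\tanh(u_t/2).$$
So $\Theta^t\to(-1,0,1)$, and $M_2^t\to0$ by (3). The null set in Theorem 4.3 cannot be removed.

**Other user rules.** In the last instance, let users switch at once to their best learner, and let a learner without data keep its model. Every $\Theta^0$ near $(-1,0,1)$ then leaves learner 2 permanently empty. This user rule is risk minimizing in the limit in the sense of Dean et al., so Theorem 4.3 fails for their full class. Their Corollary 4.4 and Appendix D.2 show the same for Theorems 4.1 and 4.4.

## 6 Discussion

Under multiplicative weights, specialization is the outcome of almost every initial state. Gradual switching also protects weak learners, who retain enough data to find a niche.

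There are limits to these conclusions. A surviving share can be very small, and survival relies on a learner training at full speed however small its audience is. A minimum sample size could change the outcome. Theorem 4.5 bounds mixing but not the time to equilibrium, since a trajectory can linger near a segmented state that it later leaves. Extensions to vanishing learner step sizes, to risks that are only convex, and to single-sample updates remain open.

## A Preliminaries

### A.1 Background

The function $f_w$ remains strongly convex for $w$ in a neighborhood of $\Delta_n$ in $\mathbb R^n$. By the implicit function theorem, $\hat\theta$ is $C^1$ there. We repeatedly use $f_w(\theta)-\min f_w\ge\frac\mu2\|\theta-\hat\theta(w)\|^2$ for $w\in\Delta_n$.

**Lemma A.1.** *Let $p$ be a probability vector and let $p_k^+\propto p_ke^{-\ell_k}$. Then $\langle p-p^+,\ell\rangle\ge\|p-p^+\|_1^2$. Also, $p^+=p$ if and only if $\ell$ is constant on $\operatorname{supp}p$.*

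*Proof.* On the support, $\ell_k=\log(p_k/p_k^+)+\text{const}$, which gives the second claim. It also shows that the inner product equals $\mathrm{KL}(p\|p^+)+\mathrm{KL}(p^+\|p)$. Apply Pinsker's inequality to each term. ∎

**Lemma A.2.** *On stationary states, $\Phi=\sum_i\beta_ic_i$, and the vector $c$ takes finitely many values.*

*Proof.* At a stationary state, $c_i$ is the common value in (S1), which gives the formula. Let $(\alpha,\Theta)$ and $(\alpha',\Theta')$ be stationary, with $\alpha$ and $\alpha'$ having the same support. Using (S1) for the first state and (S2) for the second,
$$\Phi(\alpha,\Theta)=\Phi(\alpha',\Theta)\ge\Phi(\alpha',\Theta')+\frac\mu2\sum_jM_j(\alpha')\|\theta_j-\theta_j'\|^2.$$
Adding the symmetric inequality gives $\theta_j=\theta_j'$ for all active $j$. So the support determines $c$. ∎

The next lemma is the usual cone argument from stable manifold theory, stated for time-varying maps.

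**Lemma A.3.** *Let $\Gamma_t:\mathbb R^k\to\mathbb R^k$ be $C^1$ maps converging to $\Gamma_\infty$ in $C^1$ on compact sets. Suppose $D\Gamma_\infty(p)$ has an eigenvalue of modulus greater than one. Then there are a closed ball $\mathcal B$ around $p$ and a time $t_0$ such that, for each $s\ge t_0$, the set*
$$Z_s=\{z\in\mathcal B:\ \Gamma_t\circ\dots\circ\Gamma_s(z)\in\mathcal B\text{ for all }t\ge s\}$$
*is Lebesgue null.*

*Proof.* Let $\Lambda=D\Gamma_\infty(p)$. Split $\mathbb R^k=X^u\oplus X^c$ into the invariant subspaces for eigenvalues of modulus $>1$ and $\le1$. Choose norms and numbers $a>b>1$ with $\|\Lambda u\|\ge a\|u\|$ on $X^u$ and $\|\Lambda v\|\le b\|v\|$ on $X^c$. Use the maximum of the two norms on $\mathbb R^k$.

Fix $\epsilon>0$ with $a-\epsilon>b+\epsilon$. Choose $\mathcal B$ and $t_0$ so that $\|D\Gamma_t-\Lambda\|\le\epsilon$ on $\mathcal B$ for $t\ge t_0$. If two points of $\mathcal B$ differ by $(u,v)$ with $\|u\|\ge\|v\|$, their images differ by $(u',v')$ with
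$$\|u'\|\ge(a-\epsilon)\|u\|\ge(b+\epsilon)\|u\|\ge\|v'\|.$$
Iterating, two distinct such points cannot both remain in $\mathcal B$. So the closed set $Z_s$ meets each translate of $X^u$ at most once, and Fubini's theorem applies. ∎

### A.2 Linearization of retraining

Let $\mathcal Y$ be $\mathbb R^{n\times m}$ modulo the addition of a constant to each row. Interior allocations correspond diffeomorphically to their logits $y=(\log\alpha_{ij})\in\mathcal Y$. Update (1) becomes
$$y^{t+1}=y^t-\ell(\Theta^t),\qquad\ell(\Theta)_{ij}=\gamma_iR_i(\theta_j).$$

Take any allocation $\alpha$ and any $w_j\in\Delta_n$ with $\beta_i\alpha_{ij}=M_jw_{ij}$. Take vectors $v_{ij}\in\mathbb R^d$ and a block-diagonal matrix $A$ with symmetric blocks $0\prec A_j\preceq LI$. Define $E:(\mathbb R^d)^m\to\mathcal Y$ and $C:\mathcal Y\to(\mathbb R^d)^m$ by
$$(E\xi)_{ij}=\gamma_i\langle v_{ij},\xi_j\rangle,\qquad(Cx)_j=\sum_iw_{ij}v_{ij}\Big(x_{ij}-\sum_k\alpha_{ik}x_{ik}\Big).$$
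The operator $Q=CE$ has blocks and trace
$$Q_{jk}=\sum_i\gamma_iw_{ij}(\mathbf 1_{j=k}-\alpha_{ik})\,v_{ij}v_{ik}^\top,\qquad\operatorname{tr}Q=\sum_{i,j}\gamma_iw_{ij}(1-\alpha_{ij})\|v_{ij}\|^2.\tag{5}$$
Writing $\langle\zeta,\xi\rangle_M=\sum_jM_j\langle\zeta_j,\xi_j\rangle$, substitution gives
$$\langle\zeta,Q\xi\rangle_M=\sum_i\beta_i\gamma_i\operatorname{Cov}_{j\sim\alpha_i}\big(\langle v_{ij},\zeta_j\rangle,\langle v_{ij},\xi_j\rangle\big).\tag{6}$$
Unless stated otherwise, we take $v_{ij}=\nabla R_i(\hat\theta(w_j))$ and $A_j=\nabla^2f_{w_j}(\hat\theta(w_j))$.

**Lemma A.4.** *Let $\alpha$ be interior.*

*(a) The derivative of $y\mapsto(\hat\theta(w_j(y)))_j$ is $-A^{-1}C$.*

*(b) For any choice of the vectors $v_{ij}$, we have $\det(I+EA^{-1}C)\ge\det(I+Q/L)\ge1$.*

*Proof.* (a) A logit perturbation $x$ changes $\log\alpha_{ij}$ to first order by $x_{ij}-\sum_k\alpha_{ik}x_{ik}$. Differentiate $\sum_i\beta_i\alpha_{ij}\nabla R_i(\hat\theta(w_j))=0$ and divide by $M_j$.

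(b) Work in the inner product $\langle\cdot,\cdot\rangle_M$. By (6), $Q$ is self-adjoint and positive semidefinite. Also, $A^{-1}$ is self-adjoint with $A^{-1}\succeq I/L$. By Sylvester's determinant identity,
$$\det(I+EA^{-1}C)=\det(I+A^{-1}Q)=\det(I+Q^{1/2}A^{-1}Q^{1/2})\ge\det(I+Q/L).\qquad∎$$

This subsection applies unchanged if the risks and the parameter dimension depend on $j$.

## B Full Proofs of Main Results

### B.1 Global convergence

*Proof of Theorem 4.1.* Write $\hat\theta_j^t=\hat\theta(w_j^t)$ and $\Phi^t=\Phi(\alpha^t,\Theta^t)$. By (2), $\|\theta_j^{t+1}\|\le q\|\theta_j^t\|+2\max_{w\in\Delta_n}\|\hat\theta(w)\|$, so the trajectory is bounded. Also,
$$\|\theta_j^{t+1}-\theta_j^t\|\le2\|\theta_j^t-\hat\theta_j^{t+1}\|.\tag{7}$$

**Step 1: $c^t$ converges.** Lemma A.1 and (2) give
$$\Phi^t-\Phi(\alpha^{t+1},\Theta^t)\ge\sum_i\frac{\beta_i}{\gamma_i}\|\alpha_i^{t+1}-\alpha_i^t\|_1^2,$$
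$$\Phi(\alpha^{t+1},\Theta^t)-\Phi^{t+1}\ge\frac{(1-q)\mu}2\sum_jM_j^{t+1}\|\theta_j^t-\hat\theta_j^{t+1}\|^2.$$
So $\Phi^t$ decreases to a limit $\Phi^*$, and both right-hand sides tend to zero. By continuity, the first implies (S1) at every accumulation point. The second implies (S2) for the learners active there, and (S2) is trivial for the others. By Lemma A.2, $c^t$ has finitely many accumulation points.

By boundedness, $|c_i^{t+1}-c_i^t|$ is at most a constant times
$$\|\alpha_i^{t+1}-\alpha_i^t\|_1+\sum_k\alpha_{ik}^{t+1}\|\theta_k^{t+1}-\theta_k^t\|.$$
This tends to zero by (7) and $\alpha_{ik}\le M_k/\beta_i\le\sqrt{M_k}/\beta_i$. A bounded sequence with vanishing increments and finitely many accumulation points converges. Hence $c^t\to c^*$, and $\Phi^*=\sum_i\beta_ic_i^*$.

**Step 2: each $\theta_j^t$ converges.** Fix $j$ and omit it from $\theta_j^t$ and $\hat\theta_j^t$. Define $u^t\in\Delta_n$ by $u_i^t\propto\beta_i\alpha_{ij}^t/\gamma_i$, and put
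$$h_i(\theta)=\gamma_i(R_i(\theta)-c_i^*),\qquad\varepsilon_i^t=\gamma_i(c_i^t-c_i^*),\qquad V(u,\theta)=\sum_iu_ih_i(\theta).$$
Then $u_i^{t+1}\propto u_i^t\exp(-h_i(\theta^t)+\varepsilon_i^t)$, and $\varepsilon^t\to0$. The function $V(u^t,\cdot)$ is a positive multiple of $f_{w_j^t}$ plus a constant, so (2) applies to it. It is $\gamma_{\min}\mu$-strongly convex.

Let $V^t=V(u^t,\theta^t)$ and $d_t=\|u^{t+1}-u^t\|_1$. By Lemma A.1,
$$V^t-V(u^{t+1},\theta^t)\ge d_t^2-d_t\|\varepsilon^t\|_\infty\ge\tfrac12d_t^2-\tfrac12\|\varepsilon^t\|_\infty^2.\tag{8}$$
Adding the decrease from the learner's update gives
$$V^{t+1}\le V^t-\delta_t+\tfrac12\|\varepsilon^t\|_\infty^2,\qquad\delta_t:=\tfrac12d_t^2+\tfrac12(1-q)\gamma_{\min}\mu\|\theta^t-\hat\theta^{t+1}\|^2.\tag{9}$$

For nonempty $S\subseteq\{1,\dots,n\}$, let $\theta_S$ and $V_S$ be the unique minimizer and the minimum of $\max_{i\in S}h_i$. Suppose that $\delta_t\to0$ and $(u^t,\theta^t)\to(u,\theta)$ along a subsequence. Then $h_i(\theta)$ is constant on $S=\operatorname{supp}u$ by Lemma A.1, and $\theta$ minimizes $V(u,\cdot)$. So for every $\theta'$,
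$$\max_{i\in S}h_i(\theta')\ge V(u,\theta')\ge V(u,\theta)=\max_{i\in S}h_i(\theta).$$
Therefore every such limit satisfies
$$\theta=\theta_S,\qquad V(u,\theta)=V_S.\tag{10}$$

Suppose $V^t$ does not converge. Choose $\liminf V^t<a<b<\limsup V^t$ such that $[a,b]$ contains no $V_S$. By (10) and compactness, there is $\delta>0$ such that $\delta_t\ge\delta$ for all large $t$ with $V^t\in[a,b]$. For large $t$ we also have $\frac12\|\varepsilon^t\|_\infty^2\le\min\{\delta,b-a\}$. Then (9) shows that $V^t\le b$ implies $V^{t+1}\le b$, which contradicts the choice of $b$.

So $V^t$ converges, and (9) gives $\delta_t\to0$. By (7) and (10), $\theta^t$ has vanishing increments and finitely many accumulation points. It therefore converges to some $\theta_S$. Since $c^*$ has finitely many possible values, so does $\Theta^*$.

**Step 3: exponents.** By (1), $t^{-1}\log\alpha_{ij}^t\to-\gamma_i(R_i(\theta_j^*)-c_i^*)$. Since $1/m\le\max_j\alpha_{ij}^t\le1$, it follows that $c_i^*=\min_kR_i(\theta_k^*)$. With $\lambda_j=\min_ig_{ij}$, we obtain
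$$\alpha_{ij}^t=e^{-g_{ij}t+o(t)},\qquad M_j^t=e^{-\lambda_jt+o(t)}.\tag{11}$$

Call a sequence *small* if it is $O(\rho^t)$ for some $\rho<1$ depending only on $q$ and $g$. Smallness is preserved by finite sums, tail sums, square roots, and multiplication by $e^{o(t)}$. We need two further facts.

**(F1)** Suppose $e_t\ge0$ is small, $X_t\ge0$, $b_t\ge-e_t$, and $b_{t+1}+X_{t+1}\le qb_t+e_t$. Then $X_t$ is small. Indeed, dropping $X_{t+1}$ and iterating shows that $\max\{b_t,0\}$ is small, and $X_{t+1}\le qb_t+e_t+e_{t+1}$.

**(F2)** If $\hat\theta_j^t-\theta_j^*$ is small, then so is $\theta_j^t-\theta_j^*$. Indeed, (2) gives $\|\theta_j^{t+1}-\theta_j^*\|\le q\|\theta_j^t-\theta_j^*\|+2\|\hat\theta_j^{t+1}-\theta_j^*\|$.

**Step 4: the rate when $\lambda_j=0$.** By (11),
$$\Phi(\alpha^t,\Theta^*)-\Phi^*=\sum_{i,j}\beta_i\alpha_{ij}^t\,g_{ij}/\gamma_i$$
is small. By (2) and Step 1, $\Phi^{t+1}\le q\Phi^t+(1-q)\min_\Theta\Phi(\alpha^{t+1},\Theta)$. Strong convexity then gives
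$$\Phi^{t+1}-\Phi^*+\frac{(1-q)\mu}2\sum_jM_j^{t+1}\|\hat\theta_j^{t+1}-\theta_j^*\|^2\le q(\Phi^t-\Phi^*)+(1-q)\big(\Phi(\alpha^{t+1},\Theta^*)-\Phi^*\big).$$
Since $\Phi^t\ge\Phi^*$, (F1) shows that $M_j^t\|\hat\theta_j^t-\theta_j^*\|^2$ is small. If $\lambda_j=0$, then $M_j^t=e^{o(t)}$, so $\theta_j^t-\theta_j^*$ is small by (F2).

Next, the definition of $c$ gives
$$e^{-\varepsilon_i^t}-1=\sum_k\alpha_{ik}^t\big(e^{-h_i(\theta_k^t)}-1\big).$$
If $g_{ik}>0$, the $k$th term is small by (11). If $g_{ik}=0$, then $\lambda_k=0$ and $h_i(\theta_k^*)=0$, so the term is again small. Hence $\varepsilon^t$ is small.

**Step 5: the rate for every learner.** Return to the notation of Step 2. By (11), $u_i^t=e^{-(g_{ij}-\lambda_j)t+o(t)}$. So $V(u^t,\theta^*)-\lambda_j=\sum_iu_i^t(g_{ij}-\lambda_j)$ is small, and $V^t\to\lambda_j$. Summing (9) from $t$ to infinity gives
$$V^t-\lambda_j\ge-\tfrac12\sum_{s\ge t}\|\varepsilon^s\|_\infty^2.$$
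By (2), (8) and strong convexity,
$$V^{t+1}-\lambda_j+\frac{(1-q)\gamma_{\min}\mu}2\|\hat\theta^{t+1}-\theta^*\|^2\le q(V^t-\lambda_j)+\frac q2\|\varepsilon^t\|_\infty^2+(1-q)\big(V(u^{t+1},\theta^*)-\lambda_j\big).$$
Now (F1) and (F2) show that $\theta^t-\theta^*$ is small.

Finally, by (1), the sequence $\log\alpha_{ij}^t+g_{ij}t$ has increments $\varepsilon_i^t-h_i(\theta_j^t)+h_i(\theta_j^*)$, which are small. It therefore converges, with small error, to a finite limit $\log a_{ij}$. This proves (3). There are finitely many possible matrices $g$, so one $\rho$ suffices. ∎

### B.2 Almost-sure specialization

*Proof of Theorem 4.3.* Non-interior initial allocations form a null set. By Theorem 4.1, it suffices to fix one of the finitely many possible $\Theta^*$ and consider interior trajectories with $\Theta^t\to\Theta^*$. This fixes $g$ and the $\lambda_j$.

Let $G$ be the set of learners that use gradient steps. Write the update of learner $j$ as $U_j(\theta_j,w_j)$. This map is $C^1$, and it does not depend on $\theta_j$ when $j\notin G$.

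**Step 1: moving coordinates.** Put $W_t(x)=w(x-tg)$ and $z^t=(y^{t+1}+(t+1)g,\ \Theta_G^t)$. Then $z^{t+1}=\Gamma_t(z^t)$, where
$$\Gamma_t(x,\Theta_G)=\big(x+g-\ell(\Theta'),\ \Theta_G'\big),\qquad\theta_j'=U_j\big(\theta_j,W_{t+1}(x)_j\big).$$

The map $\Gamma_t$ is a composition of two maps with block-triangular Jacobians. The first is $(x,\Theta_G)\mapsto(x,\Theta_G')$. Its Jacobian is invertible because $\partial_\theta U_j$ is a product of matrices $I-\eta_j\nabla^2f_w\succ0$. The second updates $x$ with $\Theta_G'$ held fixed. Its derivative in $x$ is $I+EA^{-1}C$, with $v_{ij}$ replaced by zero for $j\in G$, and this is invertible by Lemma A.4.

So each $\Gamma_t$ is a local $C^1$ diffeomorphism, and preimages of null sets under it are null. The map $(y^0,\Theta^0)\mapsto z^0$ has the latter property too, being a diffeomorphism followed by a coordinate projection.

**Step 2: the limiting map.** We have $W_t(x)_{ij}=b_{ij}/\sum_lb_{lj}$, where
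$$b_{ij}=\frac{\beta_i\,e^{x_{ij}}\,e^{-t(g_{ij}-\lambda_j)}}{\sum_ke^{x_{ik}}\,e^{-tg_{ik}}}.$$
Each factor involving $t$ either equals one or tends to zero. Every row of $g$ contains a zero, as does every column of $(g_{ij}-\lambda_j)$, so all denominators have positive limits. Thus $W_t\to W_\infty$ in $C^1$ on compact sets. Consequently $\Gamma_t\to\Gamma_\infty$ in the same sense, where $\Gamma_\infty$ is defined using $W_\infty$.

Consider a trajectory with limit $(\alpha^*,\Theta^*)$. By (3), $z^t\to p=(x^*,\Theta_G^*)$ with $x^*=(\log a_{ij})$. Hence $w^t\to w^*:=W_\infty(x^*)$. Passing to the limit in (2) gives $\theta_j^*=\hat\theta(w_j^*)$.

Form $A,E,C,Q$ at $(\alpha^*,w^*)$. The allocations with logits $x^*-tg$ tend to $\alpha^*$, and their audiences tend to $w^*$. Taking limits in Lemma A.4(a) shows that $x\mapsto(\hat\theta(W_\infty(x)_j))_j$ has derivative $-A^{-1}C$ at $x^*$.

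Let $P$ be block diagonal with $P_j=\partial_\theta U_j(\theta_j^*,w_j^*)$. Thus $P_j=(I-\eta_jA_j)^{k_j}$ for $j\in G$, and $P_j=0$ otherwise. Differentiating the identity $U_j(\hat\theta(w),w)=\hat\theta(w)$ gives $\partial_wU_j=(I-P_j)D\hat\theta$ at this point. Therefore
$$D\Gamma_\infty(p)(x,\zeta_G)=(x-E\xi,\ \xi_G),\qquad\text{where }\ \xi=P\zeta-(I-P)A^{-1}Cx.\tag{12}$$
Here $P\zeta$ depends only on $\zeta_G$.

**Step 3: an unstable eigenvalue when $\operatorname{tr}Q>0$.** For $\sigma\ge1$, let
$$H(\sigma)=(\sigma-1)\,A(I-P)^{-1}(I-P/\sigma).$$
Each $P_j$ is symmetric, commutes with $A_j$, and satisfies $0\preceq P_j\prec I$. So $H(\sigma)$ is block diagonal with symmetric blocks at least $(\sigma-1)\mu I$, and $H(1)=0$.

If learner $k$ is inactive at $\alpha^*$, then $Q_{jk}=0$ for all $j\ne k$, by (5). So $Q-H(\sigma)$ is block triangular, with one diagonal block for all the active learners together and one for each inactive learner.

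On the active block, use the inner product $\langle\cdot,\cdot\rangle_M$. There $Q$ is self-adjoint by (6). On an inactive block, use the Euclidean inner product. There $Q_{kk}=\sum_i\gamma_iw_{ik}^*v_{ik}v_{ik}^\top$ is symmetric. In both cases $H(\sigma)$ is self-adjoint as well.

If $\operatorname{tr}Q>0$, one of these diagonal blocks of $Q$ has a positive eigenvalue. The largest eigenvalue of the corresponding block of $Q-H(\sigma)$ is continuous in $\sigma$, positive at $\sigma=1$, and negative for large $\sigma$. Hence $\det(Q-H(\sigma))=0$ for some $\sigma>1$.

Choose $\xi\ne0$ with $Q\xi=H(\sigma)\xi$. Set $x=-E\xi/(\sigma-1)$ and $\zeta=\xi/\sigma$. Then
$$P\zeta-(I-P)A^{-1}Cx=\frac{P\xi}\sigma+\frac{(I-P)A^{-1}H(\sigma)\xi}{\sigma-1}=\xi.$$
In particular, $(x,\zeta_G)\ne0$. By (12), it is an eigenvector of $D\Gamma_\infty(p)$ with eigenvalue $\sigma$.

**Step 4: these limits attract a null set.** Apply Lemma A.3 at every trajectory limit $p$ with $\operatorname{tr}Q>0$. By the Lindelöf property, the interiors of countably many of the resulting balls cover all such $p$. A trajectory converging to such a point satisfies $z^s\in Z_s$ for one of these balls and all large $s$. By Step 1, its initial state lies in a countable union of null sets.

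**Step 5: the remaining limits.** For every other trajectory, $\operatorname{tr}Q=0$. By (5),
$$w_{ij}^*>0\ \text{ and }\ \alpha_{ij}^*<1\quad\Longrightarrow\quad\theta_j^*=\phi_i.\tag{13}$$
Suppose learner $j$ is inactive at $\alpha^*$, and choose $i$ with $w_{ij}^*>0$. Then (13) gives $\theta_j^*=\phi_i$, so $j\in J_i(\Theta^*)$. Theorem 4.1 gives $\alpha_{ij}^*>0$, a contradiction. So all learners are active and the limit is an equilibrium.

By Theorem 4.1, $\operatorname{supp}\alpha_i^*=J_i(\Theta^*)$. If this set has at least two elements, then each $j$ in it has $0<\alpha_{ij}^*<1$ and hence $w_{ij}^*>0$. By (13), $\theta_j^*=\phi_i$. So the equilibrium is specialized, and the rate follows from (3). ∎

### B.3 Stable equilibria

*Proof of Theorem 4.4.* Write $J_i=J_i(\Theta^*)$ and $\Phi^*=\Phi(\alpha^*,\Theta^*)$.

**Stable implies locally minimal.** By Lemma A.2, there is $\delta>0$ such that no stationary value of $\Phi$ lies in $(\Phi^*-\delta,\Phi^*)$. If the equilibrium is not a local minimizer, there are arbitrarily close states with $\Phi<\Phi^*$. By continuity, we may take them interior. By Theorem 4.1 and monotonicity, their trajectories have limiting total risk at most $\Phi^*-\delta$. They all leave the fixed neighborhood $\{\Phi>\Phi^*-\delta/2\}$, so the equilibrium is unstable.

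**Locally minimal implies specialized.** Since $\Phi$ is linear in $\alpha$, local minimality gives $\operatorname{supp}\alpha_i^*\subseteq J_i$.

Suppose $|J_i|\ge2$. Choose $k\in\operatorname{supp}\alpha_i^*$ and $l\in J_i\setminus\{k\}$, and move mass $\epsilon$ of subpopulation $i$ from $k$ to $l$. The total risk is unchanged, so for small $\epsilon>0$ the new state is also a local minimizer. By (S2), its gradient in $\theta_l$ is $\epsilon\beta_i\nabla R_i(\theta_l^*)$, and this must vanish. So $\theta_l^*=\phi_i$. Every $j\in J_i$ has the same risk for $i$, and hence $\theta_j^*=\phi_i$.

**Specialized implies stable.** Put
$$s_t=\sum_i\sum_{j\notin J_i}\alpha_{ij}^t,\qquad r_t=\max_j\|\theta_j^t-\theta_j^*\|.$$
We claim there are a neighborhood $\mathcal N$ of the equilibrium and constants $\kappa<1$ and $K$ such that, whenever $(\alpha^t,\Theta^t)\in\mathcal N$,
$$s_{t+1}\le\kappa s_t,\qquad\|\alpha^{t+1}-\alpha^t\|\le K(r_t+s_t),\qquad r_{t+1}\le qr_t+Ks_{t+1}.\tag{14}$$

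The first inequality holds because $R_i(\theta_j)-c_i(\alpha,\Theta)$ is continuous and is positive at the equilibrium for $j\notin J_i$.

For the second, the user update is locally Lipschitz and fixes $\alpha$ at every state with $r=s=0$. The distance from the current state to that set is $O(r_t+s_t)$.

For the third, (S2) gives
$$M_j\nabla f_{w_j}(\theta_j^*)=\sum_i\beta_i(\alpha_{ij}-\alpha_{ij}^*)\nabla R_i(\theta_j^*).$$
Evaluate this at $\alpha=\alpha^{t+1}$. If $j\notin J_i$ or $J_i=\{j\}$, then $|\alpha_{ij}-\alpha_{ij}^*|\le s_{t+1}$. In the remaining case, $\nabla R_i(\theta_j^*)=0$ by Definition 4.2. For small $\mathcal N$, the shares $M_j^{t+1}$ are bounded below. Strong convexity therefore gives $\|\hat\theta(w_j^{t+1})-\theta_j^*\|=O(s_{t+1})$, and (2) completes the proof of (14).

Suppose the trajectory lies in $\mathcal N$ through time $t$. Summing (14) bounds both $\sum_{\tau\le t+1}(r_\tau+s_\tau)$ and $\|\alpha^{t+1}-\alpha^0\|$ by $K'(r_0+s_0)$, with $K'$ independent of $t$. So the distance to the equilibrium at time $t+1$ is at most a fixed multiple of the initial distance. By induction, a trajectory starting sufficiently close stays in $\mathcal N$ and obeys this bound forever. This proves stability, and also that $r_t,s_t\to0$.

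**Asymptotic stability.** Let the equilibrium be specialized. If all $J_i$ are singletons, then $s_t\to0$ implies $\alpha^t\to\alpha^*$, so it is asymptotically stable. If some $|J_i|\ge2$, redistributing subpopulation $i$ within $J_i$ preserves (S1) and (S2). This produces other equilibria arbitrarily close by, which rules out asymptotic stability. ∎

### B.4 Speed of specialization

*Proof of Theorem 4.5.* Condition on the risk sequence. Let $N=n(m-1)$, and identify $\mathcal Y$ with $\mathbb R^N$ through $y_{ij}=\log(\alpha_{ij}/\alpha_{im})$ for $j<m$.

Round $t$ is a $C^1$ map $\Psi_t:\mathbb R^N\to\mathbb R^N$. It changes each coordinate by at most $\gamma_{\max}B$, so it is proper. By Lemma A.4, $D\Psi_t=I+EA^{-1}C$ has determinant at least one. Hadamard's global inverse theorem states that a proper $C^1$ self-map of $\mathbb R^N$ with everywhere invertible Jacobian is a diffeomorphism. So each $\Psi_t$ is a diffeomorphism, and so is $\Psi=\Psi_{T-1}\circ\dots\circ\Psi_0$.

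**Mixing expands volume.** Let $Q_1$ be the operator (5) at time $t$ with every $\gamma_i$ replaced by one. Then $\operatorname{tr}Q_1=\mathsf{Mix}^t$. By (6), $Q\succeq\gamma_{\min}Q_1\succeq0$ with respect to $\langle\cdot,\cdot\rangle_M$.

A nonnegative $L$-smooth function satisfies $\|\nabla R\|^2\le2LR$, so $\|v_{ij}\|^2\le2LB$. Bounding the variances in (6) by second moments gives
$$\langle\xi,Q_1\xi\rangle_M\le\sum_{i,j}\beta_i\alpha_{ij}\|v_{ij}\|^2\|\xi_j\|^2\le2LB\,\langle\xi,\xi\rangle_M.$$
So the eigenvalues of $Q_1$ lie in $[0,2LB]$. On this interval, the concave function $x\mapsto\log(1+\gamma_{\min}x/L)$ lies above its chord. By Lemma A.4(b),
$$\log\det D\Psi_t(y^t)\ge\log\det\Big(I+\frac{\gamma_{\min}}LQ_1\Big)\ge\frac{\log(1+2\gamma_{\min}B)}{2LB}\,\mathsf{Mix}^t.\tag{15}$$

**Total expansion is logarithmic.** The density of $y^0$ is $\prod_i\big((m-1)!\prod_j\alpha_{ij}\big)$. By the AM–GM inequality it is at most $((m-1)!/m^m)^n$. This is at most $e^{-N}$, because
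$$\frac{m^m}{(m-1)!}=\prod_{k=1}^{m-1}\Big(1+\frac1k\Big)^{k+1}\ge e^{m-1}.$$

Each $y_{ij}^0$ has the standard logistic distribution, so $\mathbb E|y_{ij}^0|=2\log2$. Thus $\mathbb E\|y^T\|_1\le Nb$, where $b=2\log2+\gamma_{\max}BT$.

Let $\pi(y)=(2b)^{-N}e^{-\|y\|_1/b}$, which is a probability density. By a change of variables,
$$\mathbb E\big[\pi(y^T)\det D\Psi(y^0)\big]\le e^{-N}\int\pi(\Psi(y))\det D\Psi(y)\,dy=e^{-N}.$$
Jensen's inequality then gives
$$\mathbb E\log\det D\Psi(y^0)\le-N-\mathbb E\log\pi(y^T)\le N\log(2b)\le N\log(3+2\gamma_{\max}BT).$$
By the chain rule, the left-hand side equals $\mathbb E\sum_{t<T}\log\det D\Psi_t(y^t)$. Combining this with (15) proves the theorem. ∎
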